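# Rabin Games by a Single Recursive Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Stasio and Vardi recently turned Rabin's 1972 argument into explicit solvers for Rabin games on finite arenas. They reduce a game to smaller ones by making either one Rabin state or one right-hand side unsafe. With memoization they obtain the running time $2^{O(n)}\cdot poly(n,M,k)$, for $n$ states, $k$ pairs, and a transition table of size $M$. We give a shorter, self-contained proof. The state that drives the reduction can be chosen in the left-hand side of a pair, where a single return test certifies that it is winning. This gives a four-line solver whose correctness needs no attractors, fixpoints, ranks, or determinacy. With memoization it runs in time $O(\min(3^n,2^{n+k})\cdot(M+n^2k))$. The same three lemmas give both reduction theorems under their original hypotheses, after a necessary correction to one condition in the printed index-based theorem.

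## 1 Introduction

Rabin's solution of Church's problem [11] contains a recursive method for the games that now bear his name. In these games two players move through a finite arena, and the objective is a list of pairs $(L_j,R_j)$ of sets of states. Player 0 needs some $L_j$ to recur forever while the matching $R_j$ is eventually left behind. Finding the winner is NP-complete [2] and is a basic step in temporal synthesis [10]. The action alphabets in synthesis can be very large, so their size should stay out of the exponent of the running time.

Di Stasio and Vardi [1] made Rabin's method explicit. They gave one reduction on the Rabin number, which counts the states in right-hand sides, and one on the Rabin index, which counts the pairs. Memoizing either recursion gives time $2^{O(n)}\cdot poly(n,M,k)$.

Their proof has several layers. Making states unsafe can empty a right-hand side, which creates a Büchi goal. That goal is removed by a greatest fixpoint, whose correctness is shown with ranks and spoiling strategies for Player 1. Reachability and reachability-Büchi games have their own solvers, and each reduction has its own avoidance lemma.

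We show that these layers are unnecessary. Both reductions look for a state $v$ from which Player 0 wins while avoiding some set. Our observation is that $v$ can be chosen *in $L_j$, for the same pair whose $R_j$ is avoided*. To certify such a state, we declare $v$ itself a target and ask whether Player 0 wins from $v$ while avoiding $R_j$. If so, she can repeat her strategy after every return to $v$, so $v$ is winning and may remain a target. Thus the test and the rest of the computation both have one more target than the original game, and a single induction suffices.

Section 4 proves three short lemmas and derives the two reduction theorems (Theorem 4.4) and the running-time bound (Theorem 4.7). The index-based theorem of [1] has what appears to be a misprint, which makes it false as printed. We prove the intended statement and give a counterexample to the printed one. Section 5, which is not needed for these results, recovers solvers that branch in the two ways used in [1]. No proof relies on an outside result.

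## 2 Related work

The closest work, apart from [1], is Rabin's own induction on live states [11]. In the presentation of Thomas [12], it distinguishes three cases: a live state is missing from the run, it is missing below some node, or all live states recur below every node. The last case builds a branch through all live states and closes a loop at one state of a left-hand side. Composing strategies, building such a branch, and closing the loop are therefore Rabin's ideas. Our contribution is to merge avoidance and return into one test, using a minimal choice analogous to passing to a bottom strongly connected component. We are not aware of an earlier statement of the resulting recurrence.

The standard short route to Rabin games is the recursion of McNaughton [7] and Zielonka [14]. It uses attractors, traps, and strategies for both players. Liang, Khoussainov, and Xiao [6] build on it to solve Rabin games on turn-based graphs in time $O((k|V|+2^{|V|}|E|)|V|)$. We do not improve their bound on such graphs. It does not directly give the bound of [1], since the usual turn-based encoding has a vertex for every state and every action of Player 0.

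Emerson and Jutla [2] and Piterman and Pnueli [9] remove one pair at a time inside nested fixpoints. Jutla [4] has recently given an explicit version of the former construction, with rank-based strategies for both players. His auxiliary games, like ours, stop at targets and at forbidden states.

Two further devices are borrowed. Turning states into terminal positions underlies Muchnik's automata with dead ends [8] and the attractor-free proofs for parity games by Haddad [3] and Le Roux [5]. Testing one state of a greatest fixpoint by assuming success on return to it is familiar from local model checking [13].

## 3 Preliminaries

### 3.1 Arenas and Rabin Conditions

We use the model of [1]. An *arena* $A=\langle V,v_0,\Sigma^0,\Sigma^1,\delta\rangle$ has a finite state set $V$, finite nonempty action sets, and a transition function $\delta:V\times\Sigma^0\times\Sigma^1\to V$. Without loss of generality, no transition leads to the initial state $v_0$. We put $n=|V|$ and $M=n\,|\Sigma^0|\,|\Sigma^1|$.

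In each round Player 0 picks an action, Player 1 answers, and $\delta$ gives the next state. A *strategy* is a map $s:(\Sigma^1)^*\to\Sigma^0$. A play may start at any state. If its states are $u_0,u_1,u_2,\ldots$, we say that it *enters* $u_1,u_2,\ldots$. **Starting at a state does not count as entering it.** Playing from $v$ thus corresponds to the arena $A[v_0\mapsto v]$ of [1]. We write
$$Force_0(F)=\{v\in V\mid \exists a\in\Sigma^0\ \forall b\in\Sigma^1:\ \delta(v,a,b)\in F\}.$$

A *Rabin condition* $\rho$ is a list of $k\ge1$ pairs $(L_j,R_j)$ of subsets of $V$. An infinite play satisfies $\rho$ if, for some $j$, it enters $L_j$ infinitely often and $R_j$ finitely often. Replacing $L_j$ by $L_j\setminus R_j$, we assume $L_j\cap R_j=\emptyset$. The *Rabin index* is $k$. The *Rabin number* is $r=|R|$, where $R=\bigcup_jR_j$.

### 3.2 Extended Rabin Games

The arena and $\rho$ are fixed from now on. Given a set $U$ of *unsafe* states and a set $F$ of *targets*, the game $G(U,F)$ has two rules.

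- A play stops when it first enters $U\cup F$. Player 0 then wins iff the state entered is in $F$.
- Player 0 wins a play that never stops iff it satisfies $\rho$.

A state in both $U$ and $F$ therefore acts as a target. A state is *live* if it lies outside $U\cup F\cup\{v_0\}$. We let $Win(U,F)$ be the set of all states, live or not, from which Player 0 has a winning strategy.

The ordinary Rabin game is $G(\emptyset,\emptyset)$. The extended Rabin games of [1] also allow a Büchi goal $B$, which we count as one more pair $(B,\emptyset)$.

Two facts follow directly from the definitions.

- *Monotonicity.* $Win(U,F)$ contains $Force_0(F)$, and it can only grow when $F$ grows or $U$ shrinks.
- *Continuation.* Suppose a play consistent with a winning strategy reaches $v$ without stopping. Then the rest of that strategy wins from $v$, because $\rho$ ignores finite prefixes.

## 4 Solving Rabin Games by Induction on Live States

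### 4.1 Targets, Returns, and Witnesses

In the following lemmas, "live" refers to $G(U,F)$.

**Lemma 4.1 (The Target Lemma).** *If $X\subseteq Win(U,F)$ is a set of live states, then $Win(U,F\cup X)=Win(U,F)$.*

*Proof.* Monotonicity gives $\supseteq$. For $\subseteq$, Player 0 follows a winning strategy for $G(U,F\cup X)$. If the play enters a state of $X$, she switches to a winning strategy for $G(U,F)$ from that state. ∎

The next lemma certifies winning states. In this section we need it only when $X$ is a singleton.

**Lemma 4.2 (The Return Lemma).** *If $X\subseteq L_j$ is a set of live states and $X\subseteq Win(U\cup R_j,F\cup X)$, then $X\subseteq Win(U,F)$.*

*Proof.* At the start, and whenever the play enters $X$, Player 0 begins a winning strategy for $G(U\cup R_j,F\cup X)$ from the current state. Since $X$ is disjoint from $U\cup R_j$, the play avoids $U\cup R_j$ until it enters $F$. If it enters $F$, she wins. Otherwise it never stops and never enters $R_j$. If there are infinitely many restarts, it satisfies the pair $(L_j,R_j)$. If there are finitely many, its suffix after the last one satisfies $\rho$. ∎

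The last lemma shows that a suitable state exists.

**Lemma 4.3 (The Witness Lemma).** *If $Win(U,F)\ne Force_0(F)$, then some live state belongs to $Force_0(F)$, or to $L_j\cap Win(U\cup R_j,F)$ for some $j$.*

*Proof.* Let $s$ be winning from a state $u\notin Force_0(F)$. Call a finite play from $u$ *open* if it is consistent with $s$, has at least one round, and has not stopped. Open plays end in live states. At least one exists, because $s$ can stop only in $F$ and $u\notin Force_0(F)$.

For an open play $p$, let $T(p)$ be the set of last states of the open plays that properly extend $p$. Choose $p$ so that $T=T(p)$ is as small as possible. If $T=\emptyset$, the next round always stops in $F$, so the last state of $p$ is in $Force_0(F)$.

Suppose $T\neq\emptyset$. Every open extension $q$ of $p$ has $T(q)\subseteq T$, and hence $T(q)=T$. We can therefore extend $p$ forever, visiting the states of $T$ in rotation. The resulting play is consistent with $s$, and the states it enters infinitely often are exactly those of $T$. Since it is winning, there are $j$ and $v\in L_j\cap T$ with $R_j\cap T=\emptyset$.

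Take an open extension of $p$ that ends in $v$. The rest of $s$ wins from $v$ and enters only states of $T$ before it stops, if it ever does. Hence $v\in Win(U\cup R_j,F)$. ∎

### 4.2 The Reduction Theorem

The two reductions of [1] differ in which sets they declare unsafe. Put
$$\mathcal D_{\rm num}=\{\{w\}\mid w\in R\},\qquad \mathcal D_{\rm ind}=\{R_1,\ldots,R_k\}.$$

**Theorem 4.4.** *Suppose that every $R_j$ is nonempty, that $Force_0(F)\subseteq U\cup F$, and that $v_0\notin U\cup F$. Let $\mathcal D$ be $\mathcal D_{\rm num}$ or $\mathcal D_{\rm ind}$, and let $X$ be the set of live states in $\bigcup_{D\in\mathcal D}Win(U\cup D,F)$. The following are equivalent.*

1. *$v_0\in Win(U,F)$.*
2. *There are a live state $v$ and a set $D\in\mathcal D$ such that $v\in Win(U\cup D,F)$ and $v_0\in Win(U,F\cup\{v\})$.*
3. *$X\ne\emptyset$ and $v_0\in Win(U,F\cup X)$.*

*Proof.* By monotonicity, $X\subseteq Win(U,F)$. By Lemma 4.1, adding any part of $X$ to $F$ leaves the winning region unchanged. It remains to show that (1) implies $X\neq\emptyset$.

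Neither $v_0$ nor any live state is in $Force_0(F)$. So, under (1), Lemma 4.3 gives a live state $v\in Win(U\cup R_j,F)$ for some $j$. Some $D\in\mathcal D$ is contained in $R_j$, and monotonicity gives $v\in X$. ∎

**Remark 4.5.** With $\mathcal D_{\rm num}$, this is Theorem 4.4 and Corollary 4.5 of [1]. With $\mathcal D_{\rm ind}$, it is Theorem 5.3, corrected as below, and Corollary 5.4.

To see this, note that the conventions of [1] make right-hand sides nonempty and disjoint from $F$, and keep $v_0$ out of the winning condition. The hypothesis there that $F$ contains the reachability winning region implies $Force_0(F)\subseteq U\cup F$. The subgames of [1] also erase the new unsafe or target states from all pairs, written $\rho-D$ and $\rho-\{v\}$. This affects no play, since entering such a state stops the game. Finally, allowing $v\in F$ in (2) changes nothing, because the second requirement is then (1) itself.

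**Remark 4.6.** In Theorem 5.3 of [1], the game with target set $F\cup\{v\}$ is printed with the condition $\rho-R_j$. It should have $\rho-\{v\}$, in agreement with the corollary and the algorithm that follow it.

The printed version fails on a small example. Take one action per player, the transitions $v_0\to a$, $a\to c$, $c\to a$, $b\to b$, the sets $U=F=\emptyset$, and the single pair $(\{a,b\},\{c\})$. Player 0 loses from $v_0$. Yet $v=b$ meets both printed requirements: she wins from $b$ while avoiding $c$, and she wins from $v_0$ once $c$ is erased from the pair.

### 4.3 Pseudocode and Complexity Analysis

The lemmas translate into a solver with one rule.

**Algorithm 1.** Solve$(U,F)$

```
1  for each live state v do
2      if v ∈ Force₀(F), or v ∈ Solve(U ∪ R_j, F ∪ {v}) for some j with v ∈ L_j then
3          return Solve(U, F ∪ {v})
4  return Force₀(F)
```

**Theorem 4.7.** *For all $U,F\subseteq V$, Algorithm 1 returns $Win(U,F)$. With memoization, it runs in time $O(\min(3^n,2^{n+k})\cdot(M+n^2k))$.*

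*Proof.* Every recursive call has fewer live states, so by induction it returns the correct set. If $v$ passes the test in line 2, then $v\in Win(U,F)$, either directly or by Lemma 4.2. Line 3 is then correct by Lemma 4.1. By monotonicity, any state supplied by Lemma 4.3 passes the test. So if no state passes, then $Win(U,F)=Force_0(F)$, and line 4 is correct.

The answer depends only on the disjoint sets $U\setminus F$ and $F$, which we use as the memoization key. There are at most $3^n$ keys. At most $2^{n+k}$ of them occur, since the first argument is always the initial $U$ together with some right-hand sides.

Each key is evaluated at most once. An evaluation computes $Force_0(F)$ in time $O(M)$ and makes at most $nk+1$ calls. Forming the arguments of a call and looking up its key in a binary trie takes time $O(n)$. ∎

This proves the bound $2^{O(n)}\cdot poly(n,M,k)$ of [1] for all extended Rabin games. The alphabets enter only through the linear term $M$.

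## 5 Recursing on the Rabin Number or the Rabin Index

Algorithm 1 adds one target at a time. The solvers of [1] instead branch over $\mathcal D_{\rm num}$ or $\mathcal D_{\rm ind}$ and add all the winning states found. The same lemmas justify this organization. Rule (b) below is the step of Algorithms 5 and 6 of [1], with a forcing step and an explicit stopping test. Rule (a) replaces the Büchi fixpoint used there.

**Theorem 5.1.** *Let $\mathcal D$ be $\mathcal D_{\rm num}$ or $\mathcal D_{\rm ind}$. For all $U,F\subseteq V$, the following rules compute $Win(U,F)$.*

*(a) Suppose some pair has a live state in $L_j$ and none in $R_j$. Let $B$ be the set of live states of $L_j$, and let $Z=Win(U,F\cup B)$. Return $Z$ if $B\subseteq Z$, and $Win(U\cup(B\setminus Z),F)$ otherwise.*

*(b) Suppose there is no such pair. Let $X$ be the set of live states that lie in $Force_0(F)$, or in $Win(U\cup D,F)$ for some $D\in\mathcal D$ containing a live state. Return $Force_0(F)$ if $X=\emptyset$, and $Win(U,F\cup X)$ otherwise.*

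*With memoization, the running time is $O(3^n(M+n^2+nk))$. Along any chain of nested calls, rule (b) declares a set unsafe at most $r$ times for $\mathcal D_{\rm num}$ and at most $k$ times for $\mathcal D_{\rm ind}$.*

*Proof.* In (a), adding $R_j$ to $U$ changes nothing. So if $B\subseteq Z$, Lemmas 4.2 and 4.1 give $Win(U,F)=Z$. Otherwise, the states of $B\setminus Z$ lie outside $Win(U,F)$ by monotonicity. By continuation, no winning strategy lets a play enter them, so they may be declared unsafe.

In (b), monotonicity gives $X\subseteq Win(U,F)$, and Lemma 4.1 covers the case $X\ne\emptyset$. Any state supplied by Lemma 4.3 lies in $X$. Indeed, if it lies in $L_j$, then $R_j$ has a live state, and so does some $D\in\mathcal D$ with $D\subseteq R_j$. Hence $X=\emptyset$ implies $Win(U,F)=Force_0(F)$.

Every call has fewer live states, so the recursion terminates. There are at most $3^n$ keys, each costing $O(M+n^2+nk)$. Once $D$ is unsafe it has no live state, so it is not used again along that chain. ∎

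Table 1 compares the tools used by the different proofs.

| Proof | Auxiliary computations | Strategies for Player 1 | Ranks on fixpoint stages |
|---|---|---|---|
| McNaughton–Zielonka recursion [6, 7, 14] | attractors and subarenas | yes | for attractors |
| Nested fixpoints, as in [4] | least and greatest fixpoints | yes | yes |
| Di Stasio–Vardi [1] | reachability and Büchi fixpoints, normalization | yes | yes |
| Section 4 | one forcing step | no | no |

*Table 1: Ingredients of correctness proofs for Rabin-game solvers.*

## 6 Conclusions

Choosing the witness inside a left-hand side lets one test handle both parts of a Rabin pair. The two reduction theorems and the single-exponential bound of [1] then follow from three elementary lemmas about strategies of Player 0, with the arena and the Rabin condition left unchanged throughout.

We make no claim about practical performance. Memoization can require exponential space, and Algorithm 1 can explore exponentially many target sets even when $k=1$. The rules of Section 5 treat many states at once and are the more natural starting point for an implementation. It would be interesting to learn how many subproblems they visit on games arising in temporal synthesis.
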